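\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}
\theoremstyle{remark}
\newtheorem{theorem}{\hskip 1em Theorem}
\newtheorem{corollary}{\hskip 1em Corollary}
\newtheorem{proposition}{\hskip 1em Proposition}
\newtheorem{lemma}{\hskip 1em Lemma}
\newtheorem{remark}{\hskip 1em Remark}
\newtheorem{definition}{\hskip 1em Definition}
\newcommand{\Q}{\mathrm Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\del}{\operatorname{del}}
\newcommand{\mis}{\operatorname{mis}}

\begin{document}
\title{The Dispersion of Deterministic Identification over Discrete Memoryless Channels at Low Duty Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact second-order term of deterministic identification (DID) when only $w$ of the $n$ letters of a codeword differ from an idle letter, with $w\to\infty$ and $w/n\to0$. The result holds for every discrete memoryless channel with distinct rows, provided that the error probabilities $\lambda_1,\lambda_2$ are subexponential in $w$ and their sum stays below a constant less than one. In logarithmic size, the best code in a type class falls short of the whole class by
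$(\sqrt{V}+o(1))(\Q^{-1}(\lambda_1)+\Q^{-1}(\lambda_2))\sqrt w\ln(n/w)$,
where $V$ is an explicit average of reciprocal $\chi^2$-divergences. For the binary symmetric channel, $V=\delta(1-\delta)/(1-2\delta)^2$. For errors exponentially small in $w$ and channels with positive entries, we also find the exact rate--reliability function. Achievability and converse thus meet in the central-limit, moderate-deviation and large-deviation regimes. The exact constant at a fixed positive duty cycle is not determined.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ake-up} radios, alarm sensors and molecular transmitters are silent most of the time, and their receivers often need only to learn whether one particular message was sent. This task is \emph{identification via channels}~\cite{AD}. When the encoder has no source of randomness, it is called \emph{deterministic identification} (DID).

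The first-order theory of DID over discrete memoryless channels (DMCs) is complete. The capacity is the logarithm of the number of distinct rows of the channel~\cite{JaJa,AC}. Under an input constraint it is the largest admissible input entropy~\cite{SPBD}. It therefore does not depend on the amount of noise. The quality of the channel and the required reliability appear only in the \emph{backoff}, the amount by which the logarithm of the code size falls short of the logarithm of the number of admissible words.

Much less is known about the backoff. Colomer, Deppe, Boche and Winter~\cite{CDBW} bounded the rate--reliability tradeoff by packing and covering numbers. Liu, Yao, Yan, Ma and Hu~\cite{Liu} formulated the second-order problem for the binary symmetric channel (BSC) in the central-limit, moderate-deviation and large-deviation regimes. For errors $\exp(-\Theta(n^\alpha))$ with $\alpha<1$, their bounds place the backoff between the orders $n^\alpha\ln n$ and $n^{(1+\alpha)/2}\ln n$. They asked for tighter bounds and for an extension to other DMCs. Exact second-order terms are known for randomized identification~\cite{Watanabe} and, for certain channels, for DID with feedback~\cite{MDJ}. We know of no such formula for DID over a noisy channel without feedback.

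In this paper, we obtain one in the \emph{low-duty-cycle} limit, in which a codeword has $w$ non-idle letters, $w\to\infty$ and $w=o(n)$. For the BSC with crossover probability $\delta\in(0,\frac12)$, Hamming weight at most $w$, and fixed positive errors with $\lambda_1+\lambda_2<1$, it reads
\begin{multline}\label{eq:bsc}
\ln N^*=\ln\binom nw-(1+o(1))\frac{\sqrt{w\delta(1-\delta)}}{1-2\delta}\\
\times\bigl(\Q^{-1}(\lambda_1)+\Q^{-1}(\lambda_2)\bigr)\ln\frac nw .
\end{multline}
Theorem~\ref{thm:disp} gives the formula for every DMC with distinct rows, and allows the two errors to vanish at unrelated speeds that are subexponential in $w$. Theorem~\ref{thm:ld} settles exponentially small errors for channels with positive entries. The assumption $w=o(n)$ is essential to the proofs, and we do not obtain the exact constant for the unconstrained BSC of~\cite{Liu}.

The minimum-distance arguments of~\cite{Liu} do not suffice for either half of~\eqref{eq:bsc}. Our codes are unions of separated clusters. The use of nested clusters with one linear test per layer comes from the Gaussian and Bernoulli DID codes of~\cite{Galaxy,Gauss,Bern}, and we choose the clusters by the classical ball-growing argument~\cite{Awerbuch}. Our converse compares a codeword with a mixture of other codewords. To analyze the mixture we use the overlap second-moment method of combinatorial testing~\cite{ABDL} and Talagrand's argument for the lower tail of a partition function (see~\cite{CH}). The new step is to show, in both directions and with no loss in the leading constant, that DID reduces to one binary test: detecting that some of the $w$ non-idle letters have been switched off.

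\section{Problem Formulation}

\subsection{Deterministic Identification Codes}
Let $W:\mathcal X\to\mathcal Y$ be a DMC with $\mathcal X=\{0,1,\dots,q\}$, $q\ge1$, and pairwise distinct rows $W_x$. The letter $0$ is \emph{idle} and the others are \emph{active}. We write $W_u=W^n(\cdot\mid u)$ for $u\in\mathcal X^n$, $\mu f$ for the mean of $f$ under $\mu$, and $d_H$ for Hamming distance. Logarithms are natural, and $\Q$ is the standard Gaussian tail function.

\begin{definition}[DID Code]
A $(\lambda_1,\lambda_2)$ DID code is a set $\mathscr C\subseteq\mathcal X^n$ together with regions $\mathcal D_u\subseteq\mathcal Y^n$, $u\in\mathscr C$, such that
\[
W_u(\mathcal D_u^c)\le\lambda_1,\qquad W_v(\mathcal D_u)\le\lambda_2
\]
for all $u\in\mathscr C$ and $v\in\mathscr C\setminus\{u\}$. For nonempty $A\subseteq\mathcal X^n$, let $N^*(A;\lambda_1,\lambda_2)$ be the largest size of such a code inside $A$. The \emph{backoff} of $A$ is
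\[
\Delta(A;\lambda_1,\lambda_2):=\ln|A|-\ln N^*(A;\lambda_1,\lambda_2).
\]
\end{definition}

We omit the errors when they are clear. For nonempty $A'\subseteq A$,
\begin{equation}\label{eq:subset}
\Delta(A)\le\ln(|A|/|A'|)+\Delta(A').
\end{equation}

\subsection{Low-Duty-Cycle Asymptotics}
Let $T\subseteq\mathcal X^n$ be the type class in which each active letter $x$ occurs $w_x$ times. Put
\[
w=\sum_{x=1}^q w_x,\qquad P(x)=\frac{w_x}{w},\qquad \Lambda=\ln\frac nw .
\]
Let $B_w$ be the set of words with at most $w$ active letters. The $w_x$ and the errors $\lambda_1,\lambda_2\in(0,1)$ may all depend on $n$. The low-duty-cycle assumption is
\begin{equation}\label{eq:duty}
w\to\infty,\qquad w/n\to0 .
\end{equation}

\begin{definition}[DID Dispersion]
Let $\mathcal X_0$ be the set of active letters $x$ for which $W_x$ and $W_0$ have the same support. For $x\in\mathcal X_0$ put
\[
a_x:=\frac1{\chi^2(W_0\|W_x)}=\Bigl(\sum_{y:W_x(y)>0}\frac{W_0(y)^2}{W_x(y)}-1\Bigr)^{-1},
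\]
and put $a_x:=0$ for the other active letters. The dispersion is
\[
V(P):=\sum_{x=1}^qP(x)a_x .
\]
\end{definition}

We write $\sigma^2=wV(P)$, $\eta=\min\{\lambda_1,\lambda_2\}$, $z_i=\Q^{-1}(\lambda_i)$ and $z=z_1+z_2$. The central-limit and moderate-deviation regimes together are described by
\begin{equation}\label{eq:err}
\limsup_{n\to\infty}(\lambda_1+\lambda_2)<1,\qquad \ln(1/\eta)=o(w).
\end{equation}
Under~\eqref{eq:err}, for large $n$, both $z_i$ are bounded below and $z$ is at least a positive constant. Hence
\begin{equation}\label{eq:z}
1+|z_i|=O(z),\quad \ln(1/\eta)\asymp z^2,\quad z=o(\sqrt w).
\end{equation}

\subsection{Auxiliary Results}
A Hamming ball of radius $t\in[1,n]$ in $\mathcal X^n$ has at most $(eqn/t)^t$ elements. The hazard rate $-(\ln\Q)'(x)$ is positive, increasing, and at least $x$. We also use the method of types~\cite{CK} and the following two results.

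\begin{lemma}[Gaussian Quantiles]\label{lem:quant}
Let $w\to\infty$, let $Z$ be a sum of $O(w)$ independent, uniformly bounded random variables, and let $x=o(\sqrt w)$. The least $t$ with $\mathbb P(Z>t)\le\Q(x)$ equals
\[
\E Z+x\sqrt{\Var Z}+o\bigl((1+|x|)\sqrt w\bigr).
\]
\end{lemma}
\begin{proof}
We may argue along subsequences. Suppose $\Var Z\asymp w$. For bounded $x$ the claim is the central limit theorem. For $|x|\to\infty$ it is the moderate deviation principle, which follows from the G\"artner--Ellis theorem~\cite[Thm.~2.3.6]{DZ} and the expansion $\ln\E e^{r(Z-\E Z)}=\frac12r^2\Var Z+O(|r|^3w)$.

Suppose $\Var Z=o(w)$. For each fixed $\theta>0$ and large $w$, Bernstein's inequality shows that $|Z-\E Z|\ge\theta(1+|x|)\sqrt w$ has probability less than $\Q(|x|)$. This gives the claim.
\end{proof}

\begin{lemma}[Talagrand {\cite[Thm.~4.1.1]{Tal}}]\label{lem:tal}
Let $\Pi$ be a product probability measure on a finite product space, and let $\Pi(A)>0$. Define
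\[
d_{\mathrm c}(\bar y,A)=\sup_{\pi\ge0,\ \|\pi\|_2\le1}\ \min_{y\in A}\sum_{i:y_i\ne\bar y_i}\pi_i .
\]
Then $\Pi\exp(d_{\mathrm c}(\cdot,A)^2/4)\le1/\Pi(A)$.
\end{lemma}

\section{Second-Order DID Asymptotics at Low Duty Cycle}

A receiver that looks at the active positions of its own codeword needs about $z\sigma$ of them to be switched off before it can notice with the required reliability. The theorems say that each letter that can be switched off unnoticed costs $\Lambda$ nats, and that all other costs are of lower order.

\begin{theorem}[Dispersion]\label{thm:disp}
For every DMC with distinct rows, under~\eqref{eq:duty} and~\eqref{eq:err},
\begin{multline*}
\ln N^*(T;\lambda_1,\lambda_2)=\ln|T|-\bigl(\sqrt{V(P)}+o(1)\bigr)\\
\times\bigl(\Q^{-1}(\lambda_1)+\Q^{-1}(\lambda_2)\bigr)\sqrt w\,\ln\frac nw .
\end{multline*}
\end{theorem}

For an active letter $x$ and $E_1,E_2>0$, let $\rho_x(E_1,E_2)$ be the largest $\rho\in[0,1]$ for which there are distributions $\nu_0,\nu_1$ on $\mathcal Y$ with
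\begin{equation}\label{eq:rho}
\begin{aligned}
D\bigl(\rho\nu_0+(1-\rho)\nu_1\,\big\|\,W_x\bigr)&\le E_1,\\
\rho D(\nu_0\|W_0)+(1-\rho)D(\nu_1\|W_x)&\le E_2 .
\end{aligned}
\end{equation}
Both left sides are convex in $(\rho\nu_0,(1-\rho)\nu_1)$. Thus $\rho_x$ is concave, and hence continuous, on $(0,\infty)^2$.

\begin{theorem}[Rate--Reliability Function]\label{thm:ld}
Suppose that all entries of $W$ are positive, that~\eqref{eq:duty} holds, and that $w^{-1}\ln(1/\lambda_i)\to E_i\in(0,\infty)$ for $i=1,2$. Then
\[
\lim_{n\to\infty}\frac{\ln N^*(B_w;\lambda_1,\lambda_2)}{w\ln(n/w)}=1-\min_{1\le x\le q}\rho_x(E_1,E_2).
\]
\end{theorem}

\begin{corollary}[Weight Constraint]\label{cor:weight}
Assume~\eqref{eq:duty} and~\eqref{eq:err}, and assume that $q=1$ or $z\Lambda=o(\sqrt w)$. With $U$ uniform on the active letters,
\[
\ln N^*(B_w)=\ln\Bigl[\binom nwq^w\Bigr]-\bigl(\sqrt{V(U)}+o(1)\bigr)z\sqrt w\,\Lambda .
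\]
\end{corollary}
\begin{proof}
The set $B_w$ consists of at most $(w+1)^q$ type classes, so we may restrict to the best one at a cost of $O(\ln w)$. Theorem~\ref{thm:disp}, applied to a nearly uniform class of weight $w$, gives the lower bound. A class of weight $w'\le w$ and active composition $P'$ has logarithmic size at most
\[
\ln\Bigl[\binom nwq^w\Bigr]-(w-w')(\Lambda-1)-w'D(P'\|U).
\]
Comparison with the lower bound shows that the best class has $w-w'=O(z\sqrt w)=o(w)$ and $P'\to U$. Applying Theorem~\ref{thm:disp} to it gives the upper bound.
\end{proof}

\begin{remark}
For the BSC, $a_1=\delta(1-\delta)/(1-2\delta)^2$, which gives~\eqref{eq:bsc}. For the erasure channel and the Z-channel, $V=0$. Covert communication is governed by $\chi^2(W_x\|W_0)$, which measures the detectability of added pulses~\cite{WWZ}. Here the arguments are reversed, because the receiver must detect missing pulses.
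\end{remark}

\begin{remark}
Fix the errors, with $\lambda_1+\lambda_2<1$, and let $w=\lfloor pn\rfloor$ with $p$ fixed. A diagonal argument applied to Corollary~\ref{cor:weight} shows that the upper and lower limits of $\Delta(B_w)/(z\sqrt{pn}\ln(1/p))$ as $n\to\infty$ both tend to $\sqrt{V(U)}$ as $p\to0$.
\end{remark}

\begin{remark}
Consider the BSC with fixed errors and $w=\lfloor n^\beta\rfloor$, $0<\beta<1$. The natural constant-weight construction requires each support to have $d\sim z\sigma$ positions outside every other support. By the Johnson bound~\cite{Johnson}, such a code has backoff at least $\ln\binom{n-w+d-1}{d-1}\sim(1-\beta/2)d\ln n$. The optimum in~\eqref{eq:bsc} is $(1-\beta+o(1))d\ln n$, which is strictly smaller.
\end{remark}

\noindent\emph{Geometric preparation.}
The first lemma assembles a code from permuted copies of a cluster $K$. The cost is the relative size of a guard region $K^+$.

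\begin{lemma}\label{lem:glue}
Let $\Omega\subseteq\mathcal X^n$ be an orbit of a group $\Gamma$ of coordinate permutations, and let $\emptyset\ne K\subseteq K^+\subseteq\Omega$. Suppose that each $u\in K$ has a region $\mathcal E_u$ with $W_u(\mathcal E_u^c)\le\alpha$ and $W_v(\mathcal E_u)\le\lambda_2$ for all $v\in\Omega\setminus K^+$. Then every nonempty $A\subseteq\Omega$ satisfies
\[
\Delta(A;\lambda_1+\alpha,\lambda_2)\le\ln\frac{4|K^+|}{|K|}+\Delta(K;\lambda_1,\lambda_2).
\]
\end{lemma}
\begin{proof}
Take an optimal code $\mathscr C\subseteq K$. Choose $m=\lceil|\Omega|/(2|K^+|)\rceil$ independent uniform elements $\pi_j\in\Gamma$. For $u\in\mathscr C$, keep $\pi_ju$ if it lies in $A$ and in no $\pi_kK^+$ with $k\ne j$. This has probability at least
\[
\frac{|A|}{|\Omega|}\Bigl(1-\frac{(m-1)|K^+|}{|\Omega|}\Bigr)\ge\frac{|A|}{2|\Omega|}.
\]
The kept words are distinct, so some outcome keeps at least $|A||\mathscr C|/(4|K^+|)$ words. Give $\pi_ju$ the region $\pi_j(\mathcal D_u\cap\mathcal E_u)$. Its type-I error is at most $\lambda_1+\alpha$. The type-II error is controlled by $\mathcal D_u$ within the same copy, and by $\mathcal E_u$ for the other copies.
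\end{proof}

\begin{lemma}\label{lem:sphere}
There is $C_0=C_0(W)\ge1$ with the following property. If $t,\ell\ge1$ and $d_H(u,c)\le t$, then some region $\mathcal E_u$ satisfies $W_u(\mathcal E_u^c)\le e^{-\ell}$, and $W_v(\mathcal E_u)\le e^{-\ell}$ whenever $(c,v)$ has the same joint type as $(c,u)$ and $d_H(u,v)\ge C_0\sqrt{t\ell}$.
\end{lemma}
\begin{proof}
Let $F(y)=\sum_i(W_{u_i}(y_i)-W_{c_i}(y_i))$. It has at most $t$ nonzero terms, each in $[-1,1]$. Embed words in Euclidean space by $\mathbf u=(W_{u_i}(y))_{i,y}$. Equal joint types give $\|\mathbf u-\mathbf c\|=\|\mathbf v-\mathbf c\|$, so
\[
W_uF-W_vF=\langle\mathbf u-\mathbf c,\mathbf u-\mathbf v\rangle=\tfrac12\|\mathbf u-\mathbf v\|^2 .
\]
Since the rows are distinct, this is at least $2\sqrt{2t\ell}$ when $C_0$ is large. Take $\mathcal E_u=\{F\ge W_uF-\sqrt{2t\ell}\}$ and apply Hoeffding's inequality.
\end{proof}

Together these lemmas show that a set of small radius has a small backoff.

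\begin{proposition}\label{prop:inner}
There is $C=C(W)$ such that every nonempty subset $A$ of a Hamming ball of radius $t\in[1,n]$ satisfies, for all $\ell\ge1$,
\[
\Delta(A;e^{-\ell},e^{-\ell})\le C\sqrt{t\ell}\,\ln(en/t).
\]
\end{proposition}
\begin{proof}
Let $f(t,\ell)$ be the largest such backoff, and put $r=C_0\sqrt{t(\ell+1)}$. If $r>t/4$, a single codeword gives $f(t,\ell)\le4r\ln(eqn/t)$.

Otherwise let $c$ be the center of the ball. The ball splits into at most $(t+1)^{(q+1)^2}$ orbits of the stabilizer of $c$, one for each joint type. Let $\Omega$ be the orbit containing the largest part of $A$. Fix $c'\in\Omega$ and put
\[
K_j=\{v\in\Omega:d_H(v,c')\le jr\},\quad J=\Bigl\lfloor\frac t{2r}\Bigr\rfloor\ge\frac t{4r}.
\]
We have $|K_0|=1$ and $|K_J|\le(eqn/t)^t$. Hence some $j<J$ satisfies $\ln(|K_{j+1}|/|K_j|)\le4r\ln(eqn/t)$.

Apply Lemma~\ref{lem:glue} to $A\cap\Omega$, with $K=K_j$, $K^+=K_{j+1}$ and $\alpha=\lambda_1=\lambda_2=e^{-\ell-1}$. Lemma~\ref{lem:sphere} supplies the regions. With~\eqref{eq:subset}, this gives
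\[
f(t,\ell)\le C'r\ln(en/t)+f(t/2,\ell+1).
\]
Iterate until the first case applies. The total is at most a constant times $\sum_{j\ge0}\sqrt{2^{-j}t(\ell+j+1)}\,\ln(2^jen/t)$, which is $O(\sqrt{t\ell}\ln(en/t))$.
\end{proof}

\noindent\emph{Proof of achievability.}
We treat exponentially small errors first, and then the other two regimes together.

\noindent\textbf{Case~1.} \emph{The setting of Theorem~\ref{thm:ld}.}

Let $x$ minimize $\rho_x(E_1,E_2)$. We may assume that the minimum is less than $1$. Fix $\rho<1$ above the minimum, and fix $\gamma>0$ with $\rho_x(E_1+\gamma,E_2+\gamma)<\rho$.

Greedily choose words of weight $w$ in $\{0,x\}^n$ so that each support has at least $\rho w$ positions outside every other support. Each choice excludes at most $2^w(en/(\rho w))^{\rho w}$ words. The code therefore has logarithmic size at least $(1-\rho)w\Lambda-O(w)$.

Accept $u$ when the empirical distribution $\hat\nu$ of the outputs on its support satisfies $D(\hat\nu\|W_x)\le E_1+\gamma$. The type-I error is at most $e^{-w(E_1+\gamma-o(1))}$. Any other codeword is idle on a fraction $\rho'\ge\rho$ of this support. By~\eqref{eq:rho}, every accepted pair of output types on the idle and active parts then has probability at most $e^{-w(E_2+\gamma)}$. There are polynomially many pairs, so both error constraints hold for large $n$. Now let $\rho$ decrease to the minimum.

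\noindent\textbf{Case~2.} \emph{The setting of Theorem~\ref{thm:disp}.}

Fix a small $\gamma>0$ and let $n$ be large in terms of $\gamma$. Constants in $O(\cdot)$ do not depend on $\gamma$, while those in $O_\gamma(\cdot)$ may. Put
\[
k=\lceil\gamma^2w\rceil,\qquad \ell=\ln\frac1{\gamma\eta}=O\Bigl(z^2\ln\frac1\gamma\Bigr).
\]

\emph{Step 1: limiting substitutions.}
Replacing one active letter by another could mask or imitate the removal of a letter. We therefore first make the active letter at each position almost predictable. For $\omega\in\{1,\dots,q\}^n$, let $\mis(u)=|\{i:u_i\notin\{0,\omega_i\}\}|$. We claim that there are $\omega$ and an orbit $T'\subseteq T$ of its stabilizer such that $\mis\le k$ on $T'$ and
\begin{equation}\label{eq:step1}
\Delta(T;\lambda_1,\lambda_2)\le O_\gamma(z\sqrt w)+\Delta(T';(1-\gamma)\lambda_1,\lambda_2).
\end{equation}

For $q=1$ take $T'=T$. For $q\ge2$ put $r=C_0\sqrt{w\ell}$, and let $K$ and $K^+$ be the subsets of $T$ on which $\mis=k$ and $\mis\le k+r$, respectively. For uniformly random $\omega$, $\mis(u)$ is binomial with parameters $w$ and $1-1/q$. Its mass function is nondecreasing up to $k$, and afterwards grows by a factor of at most $q/\gamma^2$ per step. Hence
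\[
\E|K^+|\le(w+1)(q/\gamma^2)^r\,\E|K| .
\]
Fix an $\omega$ for which $K\ne\emptyset$ and this inequality holds without the expectations.

Words of $K$ and of $T\setminus K^+$ are at distance more than $r$. Lemma~\ref{lem:sphere}, centered at $0^n$, thus allows us to apply Lemma~\ref{lem:glue} with $\alpha=\gamma\lambda_1$. The set $K$ splits into at most $(w+1)^{q^2}$ joint types with $\omega$. Taking $T'$ to be the largest part and using~\eqref{eq:subset} proves~\eqref{eq:step1}.

\emph{Step 2: a statistic that counts removed letters.}
For each active $x$, define functions $g_x,g_x'$ on $\mathcal Y$ as follows.
\begin{itemize}
\item If $x\in\mathcal X_0$, let $g_x=a_x(W_0/W_x-1)$ on the common support and $0$ elsewhere, and let $g_x'=0$.
\item Otherwise, if $W_0(y)>0=W_x(y)$ for some $y$, let $g_x=\mathbf 1_{\{y\}}/W_0(y)$ and $g_x'=0$.
\item In the remaining case $W_x(y)>0=W_0(y)$ for some $y$. Let $g_x=0$ and $g_x'=\mathbf 1_{\{y\}}/W_x(y)$.
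\end{itemize}
In every case $g_x'=0$ almost surely under $W_0$, and
\begin{equation}\label{eq:g}
W_xg_x=0,\quad W_xg_x^2=a_x,\quad W_0g_x+W_xg_x'=1 .
\end{equation}
Fix $c\in T'$ and put
\[
G(y)=\sum_{i:c_i\ne0}g_{c_i}(y_i)+\sum_{i:c_i=0}g'_{\omega_i}(y_i).
\]

Let $v\in T'$. Write $\del(v)$ for the number of positions that are active in $c$ and idle in $v$. It equals the number of inserted letters, that is, of positions that are idle in $c$ and active in $v$. At most $2k$ positions carry different active letters in $c$ and $v$, since at such a position one of the two disagrees with $\omega$. Therefore
\begin{equation}\label{eq:dist}
d_H(c,v)\le2\del(v)+2k .
\end{equation}
Because $c$ and $v$ have the same composition, the numbers of removed and inserted copies of each $x$ differ by at most $2k$. All but at most $k$ inserted letters agree with $\omega$. Thus~\eqref{eq:g} gives
\begin{equation}\label{eq:moments}
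\begin{aligned}
W_vG&=\del(v)+O(k),\\
\Var_{W_v}G&=\sigma^2+O(d_H(c,v)).
\end{aligned}
\end{equation}
Under $W_v$, all but at most $2w$ terms of $G$ vanish almost surely.

\emph{Step 3: choosing the cluster.}
Let $K(m)=\{v\in T':W_vG\le m\}$, so that $c\in K(0)$. By~\eqref{eq:dist} and~\eqref{eq:moments}, $K(2\gamma w)$ lies within distance $5\gamma w$ of $c$, and a word of $K(\gamma w)$ has at most $(1+O(\gamma))\gamma w$ inserted letters. There are at most $(q+1)^w$ choices on the support of $c$. Since $\Lambda\to\infty$, the volume bound gives
\[
\ln|K(\gamma w)|\le(1+O(\gamma))\gamma w\Lambda .
\]
Put $\zeta=\gamma^{1/3}z\sqrt w$ and $d=z\sigma+2\zeta$, so that $d=o(w)$. Consider the sets $K(jd)$ for $0\le j\le\lfloor\gamma w/d\rfloor$. By the pigeonhole principle, some $m\in[0,\gamma w]$ satisfies
\begin{equation}\label{eq:growth}
\ln\frac{|K(m+d)|}{|K(m)|}\le(1+O(\gamma))d\Lambda .
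\end{equation}
All words of $K(m)$ will use the region $\mathcal E=\{G\le t\}$, where
\[
t=m+z_1\sigma+\zeta=m+d-z_2\sigma-\zeta .
\]

For inputs in $K(2\gamma w)$, the standard deviation of $G$ is $\sigma+O(\sqrt{\gamma w})$. Also $\Q^{-1}((1-2\gamma)\lambda_1)=z_1+O(\gamma)$, since $z_1$ is bounded below. By~\eqref{eq:z}, these two perturbations move the quantiles in Lemma~\ref{lem:quant} by $O(\sqrt\gamma\,z\sqrt w)$, which is less than $\zeta/2$ for small $\gamma$. Applying the lemma to $G$ and to $-G$, with the worst input for each $n$, gives
\begin{align*}
W_u(\mathcal E^c)&\le(1-2\gamma)\lambda_1, &&u\in K(m),\\
W_v(\mathcal E)&\le\lambda_2, &&v\in K(2\gamma w)\setminus K(m+d).
\end{align*}
For $v\in T'\setminus K(2\gamma w)$ we have $W_vG-t\ge\gamma w/2$. Hoeffding's inequality makes $W_v(\mathcal E)$ exponentially small in $w$, and hence at most $\lambda_2$.

Lemma~\ref{lem:glue} and~\eqref{eq:growth} now yield
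\begin{multline*}
\Delta(T';(1-\gamma)\lambda_1,\lambda_2)\le(1+O(\gamma))d\Lambda\\
+\Delta(K(m);\gamma\lambda_1,\lambda_2).
\end{multline*}
By Proposition~\ref{prop:inner} with radius $5\gamma w$, the last term is $O(\sqrt{\gamma\ln(1/\gamma)})\,z\sqrt w\Lambda$. Adding~\eqref{eq:step1} and using $\Lambda\to\infty$, we obtain
\[
\Delta(T;\lambda_1,\lambda_2)\le z\sigma\Lambda+O(\gamma^{1/3})\,z\sqrt w\Lambda .
\]
Since $\gamma$ is arbitrary, achievability follows.\qed

\medskip
\noindent\emph{Proof of converse.}
In a code that is too large, some codeword has many neighbors obtained by removing a few of its active letters and reinserting them at scattered idle positions. We first show that scattered insertions are nearly invisible. Fix $b>0$ such that $|\ln(W_x/W_0)|\le b$ on the support of $W_0$ for all $x\in\mathcal X_0$.

\begin{lemma}\label{lem:hide}
Let $v$ be a random word in $(\mathcal X_0\cup\{0\})^m$, and put $M=\E W_v$ and $\Pi=W_0^{\otimes m}$. Let $X$ be the number of positions that are active both in $v$ and in an independent copy $\tilde v$. Suppose that $\E e^{(b+1)X}\le e^\varepsilon$. Then, for every $f:\mathcal Y^m\to[0,1]$ and $\theta\in(0,1)$:
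\begin{enumerate}
\item[(a)] $|Mf-\Pi f|\le\sqrt{e^\varepsilon-1}$;
\item[(b)] $Mf\le\sqrt{e^\varepsilon\,\Pi f}$;
\item[(c)] if $\Pi f\ge\theta$, then $Mf\ge e^{-C_\theta(1+\varepsilon)}$, where $C_\theta$ depends only on $\theta$ and $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on the support of $\Pi$. Put $L_v=W_v/\Pi$, $L=\E L_v$ and $\Xi=\E[L_vL_{\tilde v}e^X]$. Since $\Pi(L_vL_{\tilde v})\le e^{bX}$,
\[
\Pi L=1,\qquad \Pi L^2\le\Pi\,\Xi\le e^\varepsilon .
\]
The Cauchy--Schwarz inequality gives (a) and (b).

For (c), the Paley--Zygmund inequality gives $\Pi(L\ge\frac12)\ge e^{-\varepsilon}/4$. By Markov's inequality, the set $\mathcal G=\{L\ge\frac12,\ \Xi\le8e^{2\varepsilon}\}$ then has $\Pi(\mathcal G)\ge e^{-\varepsilon}/8$.

For $\bar y\in\mathcal G$, let $\pi_i$ be the posterior probability that $v_i\ne0$, given the output $\bar y$. The sum $\sum_i\pi_i^2$ is the mean of $X$ under two independent posterior draws. Jensen's inequality under the posterior gives, for every $y$,
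\begin{align*}
\|\pi\|_2^2&\le\ln\bigl(\Xi(\bar y)/L(\bar y)^2\bigr)\le\ln32+2\varepsilon,\\
\ln L(y)&\ge\ln L(\bar y)-2b\sum_{i:y_i\ne\bar y_i}\pi_i .
\end{align*}
Put
\[
\kappa=\ln2+4b\sqrt{(\ln32+2\varepsilon)(\ln(16/\theta)+\varepsilon)},
\]
and let $A=\{L<e^{-\kappa}\}$. Suppose that $\Pi(A)\ge\theta/2$. By Lemma~\ref{lem:tal}, some $\bar y\in\mathcal G$ has $d_{\mathrm c}(\bar y,A)\le2\sqrt{\ln(16/\theta)+\varepsilon}$. The two inequalities above then give $y\in A$ with $\ln L(y)\ge-\kappa$, a contradiction. Hence $\Pi(A)<\theta/2$, and $Mf\ge e^{-\kappa}\theta/2$.
\end{proof}

We next define the binary test to which DID reduces. A \emph{removal law} is a distribution of integers $d_x\in[0,w_x]$, $x\in\mathcal X_0$. Given $u\in T$, draw these integers. Then, independently for each $x$, choose a uniform set $R_x$ of $d_x$ positions at which $u$ equals $x$. Put $R=\bigcup_xR_x$, and let $u^R$ be $u$ with the positions of $R$ made idle.

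On the $w$ active positions of $u$, let $\mathsf H_0$ and $\mathsf H_R$ be the output laws of $u$ and $u^R$, and let $\mathsf H_1=\E\mathsf H_R$. Call $(\alpha,\beta)$ \emph{attainable} if some $\psi:\mathcal Y^w\to[0,1]$ has $\mathsf H_0(1-\psi)\le\alpha$ and $\mathsf H_1\psi\le\beta$. This notion does not depend on $u\in T$.

\begin{proposition}\label{prop:reduce}
Consider a removal law with $1\le d\le|R|\le2d$ almost surely. Let $s$ be an integer with $2d\le s\le(n-w)/q$, let $\theta\in(0,1)$, and put
\[
\varepsilon=\frac{2e^{b+1}qsd}{n-w},\qquad \lambda_2'=(1+\theta)\lambda_2 .
\]
If
\begin{equation}\label{eq:dense}
\Delta(T;\lambda_1,\lambda_2)\le d\ln\frac s{2d}-\ln\frac1{\theta\lambda_2},
\end{equation}
then the following three pairs are attainable:
\begin{enumerate}
\item[(i)] $\bigl(\lambda_1,\ \lambda_2'+\sqrt{e^\varepsilon-1}\bigr)$;
\item[(ii)] $\bigl(\lambda_1e^\varepsilon/\theta^2,\ \lambda_2'/(1-\theta)\bigr)$;
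\item[(iii)] $\bigl(\lambda_1/(1-\theta),\ \lambda_2'e^{C_\theta(1+\varepsilon)}\bigr)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathscr C\subseteq T$ be an optimal code.

\emph{Finding neighbors.}
Given $u\in T$, choose disjoint sets $S_x$, $x\in\mathcal X_0$, of $s$ idle positions each, uniformly and independently of $R$. Write $S=(S_x)_x$. The \emph{cell} of $(u,R,S)$ consists of the words obtained from $u^R$ by placing, for each $x$, exactly $d_x$ letters $x$ in $R_x\cup S_x$. Its size is
\[
F=\prod_x\binom{s+d_x}{d_x}\ge\Bigl(\frac s{2d}\Bigr)^d .
\]
For fixed $(d_x)$, group the triples $(u,R,S)$ by the value of $(u^R,(R_x\cup S_x)_x)$. Each group has $F$ triples, one for each word of its cell. In at most one of them is $u$ the only codeword of the cell. Every $u\in T$ occurs in equally many triples. Averaging over $(d_x)$ therefore gives
\[
\sum_{u\in\mathscr C}\mathbb P(u\text{ is the only codeword of its cell})\le|T|\Bigl(\frac{2d}s\Bigr)^d .
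\]
By~\eqref{eq:dense}, this probability is at most $\theta\lambda_2$ for some $u\in\mathscr C$, which we now fix.

Let $v=v(R,S)$ be another codeword of the cell if there is one, and let $v=u$ otherwise. Then $\E W_v(\mathcal D_u)\le\lambda_2'$. The word $v$ arises from $u$ by removing the letters in a set $R'\subseteq R$ and inserting letters on a set $S'\subseteq\bigcup_xS_x$, with $|S'|=|R'|\le2d$.

\emph{Decoupling removals from insertions.}
The set $R'$ depends on $S$, so we replace it by $R$. All the laws involved have the same support as $W_u$, and we work on that support. By the Neyman--Pearson lemma, there is a $[0,1]$-valued test $\phi$, a nonincreasing function of $\E W_v/W_u$, with
\[
W_u\phi\ge1-\lambda_1,\qquad \E W_v\phi\le\lambda_2' .
\]
Let $u_i=x\in\mathcal X_0$, and fix all outputs except $y_i$. The ratio $\E W_v/W_u$ is then an affine nondecreasing function of $l=W_0(y_i)/W_x(y_i)$, so $\phi$ is nonincreasing in $l$. Averaging over $y_i$ alone, Chebyshev's association inequality gives
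\[
W_0\phi=W_x(l\phi)\le(W_xl)(W_x\phi)=W_x\phi .
\]
Thus making the positions of $R\setminus R'$ idle, one at a time, cannot increase $W_v\phi$.

Write $y=(y',y'')$ for the outputs on the active and idle positions of $u$. Let $\Pi=W_0^{\otimes(n-w)}$. For fixed $R$, let $M_R$ be the law of $y''$ under $W_v$, averaged over $S$. We have shown that
\begin{equation}\label{eq:product}
(\mathsf H_0\times\Pi)\phi\ge1-\lambda_1,\qquad \E(\mathsf H_R\times M_R)\phi\le\lambda_2' .
\end{equation}

\emph{Discarding the idle positions.}
Fix $R$ and let $\tilde S$ be an independent copy of $S$. The overlap $X$ of the two inserted sets is at most $|S'\cap\bigcup_x\tilde S_x|$. A given set of $j$ idle positions lies in $\bigcup_x\tilde S_x$ with probability at most $(qs/(n-w))^j$. Expanding a product over the positions of $S'$ gives
\[
\E e^{(b+1)X}\le\Bigl(1+\frac{e^{b+1}qs}{n-w}\Bigr)^{2d}\le e^\varepsilon .
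\]
So Lemma~\ref{lem:hide} applies to every $M_R$.

Put $\bar\phi(y')=\Pi\phi(y',\cdot)$, so that $\mathsf H_0(1-\bar\phi)\le\lambda_1$. By part (a) and~\eqref{eq:product}, the test $\bar\phi$ attains (i).

For (ii), accept when $1-\bar\phi\le\theta^2e^{-\varepsilon}$. Markov's inequality bounds the type-I error. On the acceptance set, part (b) applied to $1-\phi$ gives $M_R\phi(y',\cdot)\ge1-\theta$ for every $R$. Then~\eqref{eq:product} bounds the type-II error.

For (iii), accept when $\bar\phi\ge\theta$. Markov's inequality again bounds the type-I error. On the acceptance set, part (c) gives $M_R\phi(y',\cdot)\ge e^{-C_\theta(1+\varepsilon)}$, and~\eqref{eq:product} bounds the type-II error.
\end{proof}

In both cases below, $1\le d\le w$ and we take $s=\lfloor dn/(w\Lambda)\rfloor$. By~\eqref{eq:duty} this choice is admissible for large $n$, and
\begin{equation}\label{eq:s}
\ln\frac s{2d}=(1-o(1))\Lambda,\qquad \varepsilon=O\Bigl(\frac{d^2}{w\Lambda}\Bigr).
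\end{equation}

\noindent\textbf{Case~1.} \emph{The setting of Theorem~\ref{thm:ld}.}

Restrict an optimal code in $B_w$ to its most populated type class, at a cost of $O(\ln w)$. Append a common suffix of length $w$ that brings the weight to exactly $w$. This changes $\Lambda$ by $o(1)$. It thus suffices to consider a class $T$ of weight $w$, for which $\ln|T|=w\Lambda+O(w)$.

Fix $0<\gamma<\min\{E_1,E_2,1\}$. For each active $x$, let $(\rho'_x,\nu_{0x},\nu_{1x})$ be optimal in~\eqref{eq:rho} for the exponents $E_1-\gamma$ and $E_2-\gamma$. Note that $\rho_x'>0$. Use the deterministic removal law $d_x=\lfloor\rho'_xw_x\rfloor$, with
\[
d=\sum_xd_x\ge w\min_x\rho_x'-q .
\]

Suppose that $\Delta(T)\le(1-\gamma)d\Lambda$ infinitely often. By~\eqref{eq:s}, condition~\eqref{eq:dense} holds for large such $n$ with $\theta=\frac12$, and $\varepsilon=o(w)$. Pair (ii) gives a test whose errors are at most $e^{-w(E_i-o(1))}$, $i=1,2$. Both $\mathsf H_0$ and $\mathsf H_1$ are invariant under the permutations preserving $u$. After averaging over these, the test depends only on the joint type of $u$ and $y'$ on the active positions.

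Consider the joint type obtained when, up to rounding, the outputs have type $\nu_{0x}$ on $R_x$ and type $\nu_{1x}$ on the other positions carrying $x$. By~\eqref{eq:rho}, it has probability at least $e^{-w(E_1-\gamma+o(1))}$ under $\mathsf H_0$, and at least $e^{-w(E_2-\gamma+o(1))}$ under every $\mathsf H_R$. The test either accepts or rejects this type with probability at least $\frac12$. Either alternative contradicts its error bounds. Hence
\[
\ln N^*(T)\le w\Lambda\bigl(1-(1-\gamma)\min_x\rho_x'+o(1)\bigr).
\]
Letting $\gamma\to0$ and using the continuity of $\rho_x$ completes the proof of Theorem~\ref{thm:ld}.

\noindent\textbf{Case~2.} \emph{The setting of Theorem~\ref{thm:disp}.}

Suppose that the converse fails. Since $\Delta\ge0$, there are $\gamma\in(0,\frac14)$ and a subsequence along which $\sigma^2\asymp w$ and
\begin{equation}\label{eq:contra}
\Delta(T)\le(1-3\gamma)z\sigma\Lambda .
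\end{equation}
Put $\tau=(1-\gamma)z/\sigma$, which tends to zero, and $d=(1-2\gamma)z\sigma$. Remove each letter $x\in\mathcal X_0$ of $u$ independently with probability $\tau a_x$. The resulting output law $\mathsf H_1^*$ is a product measure, with
\[
\frac{\mathsf H_1^*(y')}{\mathsf H_0(y')}=\prod_{i:u_i\in\mathcal X_0}\bigl(1+\tau g_{u_i}(y_i)\bigr).
\]
The mean number of removals is $\tau\sigma^2=(1-\gamma)z\sigma$. By Chernoff's bound and~\eqref{eq:z}, the number lies in $[d,2d]$ except with probability $o(\eta)$, because the exponent is of order $z\sqrt w\gg z^2$. Conditioning on this event gives a removal law whose $\mathsf H_1$ is within $o(\eta)$ of $\mathsf H_1^*$ in total variation. By~\eqref{eq:z}, \eqref{eq:s} and~\eqref{eq:contra}, Proposition~\ref{prop:reduce} applies for every fixed $\theta$ and large $n$, with $\varepsilon=o(z^2)$.

Let
\[
\alpha=\Q(z_1-\gamma z/4),\qquad \beta=\Q(z_2-\gamma z/4).
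\]
By the properties of the hazard rate, $\alpha/\lambda_1$ and $\beta/\lambda_2$ are bounded below by a constant greater than $1$. If $z\to\infty$, the ratio belonging to the smaller error is at least $e^{\gamma z^2/16}$. Fix $\theta$ small and pass to a further subsequence on which one of the following holds.
\begin{itemize}
\item $z$ is bounded. Then $\varepsilon\to0$ and $\lambda_2$ is bounded away from zero, and we use pair (i).
\item $z\to\infty$ and $\lambda_1\le\lambda_2$. We use pair (ii).
\item $z\to\infty$ and $\lambda_2<\lambda_1$. We use pair (iii).
\end{itemize}
In each case we obtain, for large $n$, a test of $\mathsf H_0$ against $\mathsf H_1^*$ with errors at most $\alpha$ and $\beta$.

The variable $Z=\tau^{-1}\ln(\mathsf H_1^*/\mathsf H_0)$ is a sum of at most $w$ independent bounded terms, each of the form $g_x-\tau g_x^2/2+O(\tau^2)$. By~\eqref{eq:g}, its mean is $-\tau\sigma^2/2+O(z^2)$ under $\mathsf H_0$ and $\tau\sigma^2/2+O(z^2)$ under $\mathsf H_1^*$. Its variance is $(1+o(1))\sigma^2$ under both.

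By the Neyman--Pearson lemma, some threshold $t$ satisfies $\mathsf H_0(Z>t)\le\alpha$ and $\mathsf H_1^*(Z<t)\le\beta$. Lemma~\ref{lem:quant} gives
\begin{align*}
t&\ge-\tau\sigma^2/2+(z_1-\gamma z/4)\sigma-o(z\sigma),\\
t&\le\tau\sigma^2/2-(z_2-\gamma z/4)\sigma+o(z\sigma).
\end{align*}
Hence $(1-\gamma/2)z\sigma\le\tau\sigma^2+o(z\sigma)=(1-\gamma+o(1))z\sigma$, which is impossible. This completes the proof of Theorem~\ref{thm:disp}.\qed

\section{Conclusion}
At vanishing duty cycle, the backoff of deterministic identification is $\ln(n/w)$ times the number of active letters whose removal cannot be detected with the required reliability. For subexponential errors this gives the dispersion of every DMC with distinct rows. For exponential errors and positive channels it gives the rate--reliability function, which on--off signaling with a single active letter attains.

When $w/n$ is bounded away from zero, the auxiliary layers of the construction cost as much as the main layer, and our constants no longer match. Proposition~\ref{prop:inner} with $t=n$ still bounds the backoff by $O(\sqrt{n\ln(1/\eta)})$. Finding the exact constant in that range, in particular for the unconstrained BSC, remains open.

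\end{document}
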